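\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Acal}{\mathcal{A}}

\title{A Short Proof of the Oracle Property of Expandable Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expandable factor analysis estimates a sparse loadings matrix given only an upper bound on the number of factors. Its main theorem, due to Srivastava, Engelhardt and Dunson, asserts consistency, recovery of the zero loadings, and asymptotic normality. We show in one line that the theorem as printed holds vacuously, because its assumptions are incompatible. We then prove its conclusions under assumptions that can be met. The proof uses the closed form of the estimator, the eigenvalue equation and, for surplus factors, one integration by parts. It needs neither epi-convergence nor a local law for random matrices. Surplus factors require a bound on the spread of the residual variances, and an example shows that our bound is sharp.
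\end{abstract}

\section{Introduction}

A sparse factor model writes a $p\times p$ covariance matrix as $\Lambda\Lambda^T+\Sigma$, where $\Sigma$ is diagonal and $\Lambda$ has $k^*$ columns and many zeros. \citet{SED} estimate $\Lambda$ from $n\le p$ samples by starting from $k\ge k^*$ principal components and taking one weighted $\ell_1$ step. Their main result is Theorem~2, numbered 4.2 in the arXiv version. It says that the estimates of the loadings, their support and the residual variances are consistent, and that those of the nonzero loadings and the variances are asymptotically normal. We call it the oracle theorem. Our goal is a short and complete proof.

The only earlier proof we know is the original one. It combines eigenvector bounds of \citet{KS}, an epi-convergence argument modeled on \citet{ZL}, the Karush--Kuhn--Tucker conditions, and $M$-estimation theory. It also uses, without deriving it, the asymptotic normality of all $k$ columns of the starting value. Results of this kind for the first $k^*$ columns go back to \citet{Bai}; see \citet{FYZ} for weak factors and \citet{WZ} for thresholded loadings. The other $k-k^*$ columns, which we call surplus, are harder because their eigenvalues are not separated \citep{BC}. The closest work is \citet{LTWX}, who show that these columns are delocalized using the local law of \citet{KY}; see also \citet{BKYY}. Liao et al.\ allow weak factors and non-Gaussian errors. However, they take $k$ bounded and $p$ proportional to $n$, and their bounds lose a factor $n^{\varepsilon}$, which a slowly growing penalty cannot absorb.

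We first show that no sequence of models satisfies all the assumptions of the oracle theorem. This proves the printed statement but leaves it without content. We therefore prove a corrected version, in which the support may grow with $p$, and give examples showing that relaxing the assumption on the support is not by itself enough.

The proof has three parts. The imputed factors are orthogonal, so the estimator is a soft-thresholding rule and can be analyzed directly, as \citet{PS} do for the adaptive lasso. The leading columns are expanded using the eigenvalue equation, as in \citet{And} and \citet{HH}, with the scaling of \citet{KS}. These two parts suffice when $k=k^*$. For the surplus columns we integrate by parts, in the spirit of \citet{Stein}, along rotations that leave the Gram matrix of the samples unchanged. No eigenvector is differentiated, so no eigenvalue gap is needed. We have not seen this last argument elsewhere.

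\section{Expandable Factor Analysis}

\subsection{Factor analysis model}

The data form an $n\times p$ matrix $Y=Z\Lambda^{*T}+E$ with mean zero. Its columns satisfy
\begin{equation}\label{model}
y_d=Z\lambda_d^*+e_d\qquad(d=1,\ldots,p),
\end{equation}
where $\lambda_d^{*T}$ is row $d$ of $\Lambda^*$ and $k^*\ge1$. Each row of $Y$ has covariance $\Omega^*=\Lambda^*\Lambda^{*T}+\Sigma^*$, where $\Sigma^*=\mathrm{diag}(\sigma_1^{2*},\ldots,\sigma_p^{2*})$. In the \emph{Gaussian model}, which is the model of \citet{SED}, the entries $z_{ij}\sim N(0,1)$ and $e_{id}\sim N(0,\sigma_d^{2*})$ are independent. We put $\lambda^*_{dj}=0$ for $k^*<j\le k$ and $\Mcal^*=\{(d,j):\lambda^*_{dj}\ne0\}$.

\subsection{Penalty}

The multiscale generalized double Pareto prior has parameters $\delta>2$ and $\rho>0$. When $n\le p$, it penalizes $\lambda_{dj}$ by $(\delta^j+1)\log\{1+|\lambda_{dj}|/(p^{1/2}\rho)\}$. The estimator replaces this function of $|\lambda_{dj}|$ by its tangent at a starting value.

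\section{Estimation algorithm}

\subsection{Closed form of the estimator}

Let $S=Y^TY/n$ have eigenvalues $\ell_1\ge\cdots\ge\ell_p$ and unit eigenvectors $\hat\psi_j$, and let $u_j\in\mathbb{R}^n$ be the matching left singular vectors of $Y$. The starting values are
\[
\lambda^0_{dj}=\ell_j^{1/2}\hat\psi_{dj}=n^{-1/2}u_j^Ty_d\quad(j\le k),\qquad
\sigma_d^{2,0}=S_{dd}-\|\lambda_d^0\|^2,\qquad Z^0=n^{1/2}(u_1,\ldots,u_k).
\]
Column signs are not identified. For $j\le k^*$ we give $\hat\psi_j$ a nonnegative inner product with column $j$ of $\Lambda^*$.

As in the original proof \citep[Supplementary Material, \S3.2]{SED}, $\hat\lambda_d$ minimizes
\[
\frac{\|y_d-Z^0\lambda_d\|^2}{2\sigma_d^{2,0}}+\sum_{j=1}^k\frac{\delta^j+1}{p^{1/2}\rho+|\lambda^0_{dj}|}\,|\lambda_{dj}|.
\]
With the same imputed factors, the variance update is $\hat\sigma_d^2=\|y_d-Z^0\hat\lambda_d\|^2/(n+2)$. Since $Z^{0T}Z^0=nI_k$ and $Z^{0T}y_d=n\lambda_d^0$,
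\begin{gather}
\hat\lambda_{dj}=\mathrm{sign}(\lambda^0_{dj})\,(|\lambda^0_{dj}|-t_{dj})_+,\qquad
t_{dj}=\frac{\sigma_d^{2,0}(\delta^j+1)}{n(p^{1/2}\rho+|\lambda^0_{dj}|)},\label{soft}\\
\hat\sigma_d^2=\frac{n}{n+2}\big(S_{dd}-\|\lambda_d^0\|^2+\|\hat\lambda_d-\lambda_d^0\|^2\big).\label{sig}
\end{gather}
The estimated support is $\hat\Mcal=\{(d,j):\hat\lambda_{dj}\neq0\}$.

\subsection{Root-$n$ consistency of the starting value}

All limits are taken as $n\to\infty$ with $p\ge n$ and $\log p/n\to0$. The appendix lists the original assumptions, A.0--A.6, and our modifications, B.1--B.5. Let $b_1>\cdots>b_{k^*}$ be the nonzero eigenvalues of $\Lambda^*\Lambda^{*T}$, and define $T=Z^TZ/n-I_{k^*}$, $Q=E^TZ/n$ and $\|X\|_q=(\E|X|^q)^{1/q}$. The first lemma describes the leading columns.

\begin{lemma}\label{lead}
Suppose that A.0, A.1, A.3 and B.1--B.3 hold, and let $j\le k^*$. For any nonempty sets $\Dcal\subseteq\{1,\ldots,p\}$,
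\[
\max_{d\in\Dcal}\,n(\lambda^0_{dj}-\lambda^*_{dj})^2=O_P(2+\log|\Dcal|).
\]
If B.5 also holds, then for each fixed $d$,
\begin{equation}\label{expand}
\lambda^0_{dj}-\lambda^*_{dj}=Q_{dj}+\sum_{l=1}^{k^*}a_{lj}\lambda^*_{dl}T_{lj}+O_P(n^{-1}),\qquad
a_{jj}=\frac12,\quad a_{lj}=\frac{b_j}{b_j-b_l}\quad(l\ne j).
\end{equation}
\end{lemma}

The second lemma describes the surplus columns. Here $D_1\le\sigma_d^{2*}\le D_2$, as in A.1.

\begin{lemma}\label{surplus}
Suppose that the Gaussian model, A.1, A.3 and B.2 hold, and that
\begin{equation}\label{spread}
D_2/D_1<1+\liminf\,(p/n)^{1/2}.
\end{equation}
Then there is a constant $C$ such that $\|n^{1/2}\lambda^0_{dj}\|_q\le Cqj^{1/2}$ for all large $n$ and all $d\le p$, $k^*<j\le k$ and $q\ge2$.
\end{lemma}

Condition \eqref{spread} is automatic if $D_2<2D_1$ or if $p/n\to\infty$. All proofs are given in the Supplementary Material below.

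\section{Theoretical properties}

The oracle theorem assumes A.0--A.6. Assumption A.6 makes $\Mcal^*$ a fixed finite set, whose size is the dimension of the limiting normal law in that theorem. The other assumptions force $\Mcal^*$ to grow.

\begin{theorem}\label{printed}
Assumptions A.0, A.1, A.3 and A.4 imply that $|\Mcal^*|\ge6C_0(p\log p)^{1/2}/D_0$, even if $v_0$ depends on $n$. Hence no sequence of models with $p\to\infty$ satisfies A.0--A.6, and the oracle theorem as printed holds vacuously.
\end{theorem}

The natural repair, B.2, fixes each row of $\Lambda^*$ and lets new rows enter as $p$ grows. The next theorem is our main result.

\begin{theorem}\label{main}
Suppose that A.0, A.1, A.3, A.5 and B.1--B.4 hold.
\begin{enumerate}
\item Let $\Dcal$ be a set of rows, possibly depending on $n$, such that $\log|\Dcal|=o(\delta)$ and every nonzero loading in these rows has magnitude at least $n^{-1/4}$. Then $\hat\lambda_{dj}$ and $\hat\sigma_d^2$ are consistent uniformly in $d\in\Dcal$ and $j\le k$. With probability tending to $1$, $\hat\Mcal$ and $\Mcal^*$ agree in all rows of $\Dcal$.
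\item If B.5 also holds, then for every fixed finite $\Acal\subseteq\Mcal^*$ and every fixed $d$,
\[
n^{1/2}(\hat\lambda_{\Acal}-\lambda^*_{\Acal})\to N_{|\Acal|}(0,C_*),\qquad
n^{1/2}(\hat\sigma_d^2-\sigma_d^{2*})\to N(0,c_*)
\]
in distribution, where all eigenvalues of $C_*$ are at least $D_1$ and $c_*=\var(e_{1d}^2)>0$.
\end{enumerate}
\end{theorem}

Every fixed finite $\Dcal$ meets the conditions of part~1. This gives selection consistency for each $(d,j)$, which is the form addressed in the original proof. Taking all rows gives $\pr(\hat\Mcal=\Mcal^*)\to1$ when $\log p=o(\delta)$ and no nonzero loading is smaller than $n^{-1/4}$ in magnitude. The matrix $C_*$ can be read from \eqref{expand}. Unlike the matrix in the original proof, it is in general not block diagonal: in the Gaussian model with $k^*=1$, its entries are $\sigma_d^{2*}1\{d=d'\}+\lambda^*_{d1}\lambda^*_{d'1}/2$.

The last theorem shows that \eqref{spread} is sharp and that the growth condition on $\delta$ cannot be omitted. The threshold in \eqref{spread} is that of the phase transition of \citet{BBP}.

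\begin{theorem}\label{sharp}
There are Gaussian models satisfying A.0, A.1, A.3--A.5, B.1--B.3 and B.5, with all loadings in $\{0,1\}$, of each of the following kinds.
\begin{enumerate}
\item For any given $\gamma\ge1$ and $s>1+\gamma^{1/2}$: $p/n\to\gamma$, $D_2/D_1=s$, $k^*=1$, $k=2$, and $\hat\lambda_{12}$ is inconsistent.
\item $D_1=D_2$, $k=k^*=1$, and $\pr(\hat\Mcal=\Mcal^*)\to0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{printed} applies to every version of the algorithm. Theorems~\ref{main} and~\ref{sharp} concern \eqref{soft}--\eqref{sig}. We do not prove them for Algorithm~1 of \citet{SED} as implemented, which replaces $Z^0$ by conditional moments of $Z$, or for its iterates. When $k>k^*$, we also leave open non-Gaussian data and equality in \eqref{spread}.

\appendix
\section{Assumptions}

In our notation, the assumptions of \citet{SED} are as follows.
\begin{itemize}
\item[A.0] Sample $i$ is the sum of mean-zero vectors $w_i$ and $e_i$ with covariances $\Lambda^*\Lambda^{*T}$ and $\Sigma^*$, and has covariance $\Omega^*$.
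\item[A.1] For all $i$ and $d$, $\E y_{id}^2\le D_0$, $\E e_{id}^4\le D_3$ and $0<D_1\le\sigma_d^{2*}\le D_2$.
\item[A.2] For a constant $C_0>8$, each sample mean $X$ of $w_{id}w_{id'}$, $e_{id}e_{id'}$, $w_{id}e_{id'}$ or $y_{id}y_{id'}$ satisfies $\pr(|X-\E X|>t)\le2\exp\{-nt^2/(2C_0)\}$ for all $t>0$.
\item[A.3] For some $v_0\in(6D_2/p,1]$, the numbers $b_1,\ldots,b_{k^*},0$ are at least $pv_0$ apart.
\item[A.4] $p\ge n$, $C_0(\log p/n)^{1/2}\ge D_0/p$ and $v_0\ge6\{D_2/p+C_0(\log p/n)^{1/2}\}$.
\item[A.5] $k^*\le k=O(\log p)$, $\delta\to\infty$, $\delta^k=o(n^{1/2})$, and $(np)^{1/2}\rho$ has a finite positive limit.
\item[A.6] $\Mcal^*$ is the same set for all $n$ and $p$.
\end{itemize}
We use the following in place of A.2, A.4 and A.6.
\begin{itemize}
\item[B.1] For a constant $C$, $\|S_{dd'}-\Omega^*_{dd'}\|_q\le C(q/n)^{1/2}$ for all $d,d'$ and $2\le q\le n$.
\item[B.2] The numbers $k^*$, $v_0$ and $D_0,\ldots,D_3$ do not depend on $n$. For each $d$, neither do $\lambda_d^*$ and $\sigma_d^{2*}$ once $n$ is large.
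\item[B.3] The first $k^*$ columns of $\Lambda^*$ are orthogonal and have decreasing norms.
\item[B.4] Either $k=k^*$, or the model is Gaussian and \eqref{spread} holds.
\item[B.5] The ratios $b_j/p$ converge. In \eqref{model}, the $z_{ij}$ and $e_{id}$ are independent. For each $j$ and $d$, their laws do not depend on $i$ or, eventually, on $n$, and $\E z_{ij}=0$, $\E z_{ij}^2=1$, $\E z_{ij}^4<\infty$ and $\var(e_{id}^2)>0$.
\end{itemize}
Assumption B.1 is weaker than A.2. By Bernstein's inequality it holds in the Gaussian model, whereas A.2 does not, since a chi-squared variable is not subgaussian. A normalization such as B.3 is unavoidable, because rotating $\Lambda^*$ does not change the law of Gaussian data. In the Gaussian model, B.5 adds to B.2 only the convergence of $b_j/p$, which makes the covariance in \eqref{expand} converge.

These assumptions can be met. One example is the Gaussian model with $k^*=1$, $\lambda^*_{d1}=1\{d\text{ even}\}$, $\Sigma^*=I_p$, $k=2$, $\delta=n^{1/5}$ and $\rho=(np)^{-1/2}$.

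\begin{thebibliography}{99}\small
\bibitem[Anderson(1963)]{And} Anderson, T. W. (1963). Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.} 34, 122--148.
\bibitem[Bai(2003)]{Bai} Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.
\bibitem[Baik et~al.(2005)]{BBP} Baik, J., G. Ben Arous, and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.
\bibitem[Baik and Silverstein(2006)]{BS} Baik, J. and J. W. Silverstein (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 1382--1408.
\bibitem[Barigozzi and Cho(2020)]{BC} Barigozzi, M. and H. Cho (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. arXiv:1811.00306.
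\bibitem[Bloemendal et~al.(2016)]{BKYY} Bloemendal, A., A. Knowles, H.-T. Yau, and J. Yin (2016). On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields} 164, 459--552.
\bibitem[Fan et~al.(2024)]{FYZ} Fan, J., Y. Yan, and Y. Zheng (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.
\bibitem[Gordon(1985)]{Gor} Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 265--289.
\bibitem[Hall and Hosseini-Nasab(2006)]{HH} Hall, P. and M. Hosseini-Nasab (2006). On properties of functional principal components analysis. \emph{J. R. Statist. Soc. B} 68, 109--126.
\bibitem[Kneip and Sarda(2011)]{KS} Kneip, A. and P. Sarda (2011). Factor models and variable selection in high-dimensional regression analysis. \emph{Ann. Statist.} 39, 2410--2447.
\bibitem[Knowles and Yin(2017)]{KY} Knowles, A. and J. Yin (2017). Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 257--352.
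\bibitem[Liao et~al.(2026)]{LTWX} Liao, Y., X. Tong, W. Wang, and D. Xiu (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.
\bibitem[P\"otscher and Schneider(2009)]{PS} P\"otscher, B. M. and U. Schneider (2009). On the distribution of the adaptive LASSO estimator. \emph{J. Statist. Plann. Inference} 139, 2775--2790.
\bibitem[Srivastava et~al.(2017)]{SED} Srivastava, S., B. E. Engelhardt, and D. B. Dunson (2017). Expandable factor analysis. \emph{Biometrika} 104, 649--663. We quote from arXiv:1407.1158.
\bibitem[Stein(1981)]{Stein} Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wei and Zhang(2024)]{WZ} Wei, J. and Y. Zhang (2024). Can principal component analysis preserve the sparsity in factor loadings? arXiv:2305.05934.
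\bibitem[Zou and Li(2008)]{ZL} Zou, H. and R. Li (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} 36, 1509--1533.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}
\begin{center}\textbf{\Large Supplementary Material}\end{center}

We write $r=k^*$, drop the stars on $\Lambda$, $\Sigma$, $\Omega$ and their entries, and take $n$ large. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, $q$ or any index. Bounding a maximum of $q$th powers by their sum gives
\begin{equation}\label{max}
\Big\|\max_{d\in\Dcal}|X_d|\Big\|_q\le e\max_{d\in\Dcal}\|X_d\|_q\qquad\text{for }q=2+\log|\Dcal|.
\end{equation}

\section{Properties of the starting value}

\subsection{Proof of Lemma \ref{lead}}

By B.3, the nonzero columns of $\Lambda$ are $b_l^{1/2}\psi_l$ with $\psi_l$ orthonormal, and $pv_0\le b_l\le pD_0$. Extend the $\psi_l$ to an orthonormal basis of $\mathbb{R}^p$, with $b_l=0$ for $l>r$. Let $\Delta=S-\Lambda\Lambda^T$ have rows $\Delta_d^T$. Put $\epsilon_d=p^{-1/2}\|\Delta_d\|$ and $\epsilon^2=p^{-1}\sum_d\epsilon_d^2$, so that $\|\Delta\|\le p\epsilon$. Since $\Delta=(S-\Omega)+\Sigma$ and $p\ge n$, B.1 and Minkowski's inequality give $\|\epsilon_d\|_q\le C(q/n)^{1/2}$ for $2\le q\le n$. In particular, $\epsilon=O_P(n^{-1/2})$.

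\medskip\noindent Step 1. Reading $S\hat\psi_j=\ell_j\hat\psi_j$ in direction $\psi_l$ and in coordinate $d$ gives
\begin{equation}\label{eig}
(\ell_j-b_l)\psi_l^T\hat\psi_j=\psi_l^T\Delta\hat\psi_j,\qquad
\lambda^0_{dj}=\sum_{l\le r}\lambda_{dl}\Big(\frac{b_l}{\ell_j}\Big)^{1/2}\psi_l^T\hat\psi_j+\frac{\Delta_d^T\hat\psi_j}{\ell_j^{1/2}}.
\end{equation}
Work on the event $\epsilon\le v_0/2$. Weyl's inequality gives $|\ell_j-b_j|\le p\epsilon$, so $|\ell_j-b_l|\ge pv_0/2$ for $l\ne j$. Squaring the first identity and summing over $l\neq j$ gives $1-(\psi_j^T\hat\psi_j)^2\le4\epsilon^2/v_0^2$. By the sign convention,
\begin{equation}\label{close}
\psi_j^T\hat\psi_j=1+O(\epsilon^2),\qquad\|\hat\psi_j-\psi_j\|=O(\epsilon).
\end{equation}
The second identity now gives $|\lambda^0_{dj}-\lambda_{dj}|\le C(\epsilon+\epsilon_d)$ for every $d$. The first claim follows from \eqref{max}.

\medskip\noindent Step 2. Assume B.5. Entry $i$ of $b_j^{-1/2}Y\psi_j$ is $z_{ij}+\xi_{ij}$, where $\xi_{ij}=b_j^{-1}\sum_d\lambda_{dj}e_{id}$. Independence and A.1 give $\E\xi_{ij}^4\le Cp^{-2}$. The product of $\xi_{ij}$ with any of $z_{il}$, $\xi_{il}$ and $y_{id}$ has mean $O(p^{-1})$ and variance $O(p^{-1})$, so its average over $i$ is $O_P(n^{-1})$. Writing $\doteq$ for equality up to $O_P(n^{-1})$, we obtain, for $l\le r$,
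\[
(b_lb_j)^{-1/2}\psi_l^T\Delta\psi_j\doteq T_{lj},\qquad
b_j^{-1/2}\Delta_d^T\psi_j\doteq Q_{dj}+\sum_{l\le r}\lambda_{dl}T_{lj}.
\]
By \eqref{close}, both relations remain true with $\hat\psi_j$ as the last factor on the left. The first identity in \eqref{eig} therefore gives $\ell_j/b_j\doteq1+T_{jj}$ and
\[
(b_j/\ell_j)^{1/2}\psi_j^T\hat\psi_j\doteq1-\tfrac12T_{jj},\qquad
(b_l/\ell_j)^{1/2}\psi_l^T\hat\psi_j\doteq\frac{b_l}{b_j-b_l}T_{lj}\quad(l\ne j).
\]
Substituting in the second identity gives \eqref{expand}.\qed

\subsection{Proof of Lemma \ref{surplus}}

This proof is needed only when $k>k^*$. It uses four textbook inequalities \citep{Ver}. In them, $G$ is a matrix with $n$ rows, and $G$, $g\in\mathbb{R}^n$ and $h$ have independent $N(0,1)$ entries.
\begin{itemize}
\item[(a)] For independent random signs $\varepsilon_l$ and $q\ge2$, $\|\sum_lv_l\varepsilon_l\|_q\le q^{1/2}\|v\|$.
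\item[(b)] An $L$-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
\item[(c)] If $t>0$ and the number of columns of $G$ are fixed, then $\pr(\|G^TG/n-I\|>t)\le Ce^{-cn}$.
\item[(d)] For compact $K$, $\E\max_{v\in K}\|Gv\|\le\E\max_{v\in K}(\|g\|\|v\|+h^Tv)$.
\end{itemize}
The last is the Sudakov--Fernique inequality for the processes $u^TGv$ and $\|v\|g^Tu+h^Tv$ with $\|u\|=1$, a comparison in the style of \citet{Gor}. The increment variances of the second process exceed those of the first by $(\|v\|-\|v'\|)^2+2(1-u^Tu')(\|v\|\|v'\|-v^Tv')\ge0$.

\medskip\noindent Step 1. We reduce the claim to one about a single Gaussian vector. Write $\Omega=V\mathrm{diag}(\omega_1,\ldots,\omega_p)V^T$ with $V$ orthogonal and the $\omega_l$ decreasing. By Weyl's inequality, $\omega_l\ge pv_0$ for $l\le r$ and $\omega_l\in[D_1,D_2]$ for $l>r$. The columns of $YV$ are $f_l=\omega_l^{1/2}g_l$, with $g_l$ independent $N(0,I_n)$. The matrix $W=YY^T=\sum_lf_lf_l^T$ has eigenvalues $\mu_j=n\ell_j$ and eigenvectors $u_j$, which we take to be functions of $W$.

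Changing the signs of the $g_l$ preserves both their law and $W$. Since $y_d=\sum_lV_{dl}f_l$ and $\sum_lV_{dl}^2\omega_l=\Omega_{dd}\le D_0$, (a) and Minkowski's inequality give
\[
\|u_j^Ty_d\|_q^2\le q\Big\|\sum_lV_{dl}^2\omega_l(u_j^Tg_l)^2\Big\|_{q/2}\le qD_0\max_a\|u_j^Tg_a\|_q^2.
\]
It remains to show that $\|u_j^Tg_a\|_q^2\le Cqj$ for $j>r$. For $a\le r$, this follows from
\[
pv_0(u_j^Tg_a)^2\le\mu_j\le D_2\|(g_{r+1},\ldots,g_p)\|^2,
\]
because the last matrix norm has $L^q$ norm at most $C(p^{1/2}+q^{1/2})$ by (b) and (d).

Now let $a>r$. By \eqref{spread} we can fix constants with $D_2<s<s'<D_1\{1+\liminf(p/n)^{1/2}\}$. Let $P$ and $P'$ project onto the $j$ leading eigenvectors of $W$ and of $W'=W+(s-\omega_a)g_ag_a^T$. Adding the inequalities $\tr(PW)\ge\tr(P'W)$ and $\tr(P'W')\ge\tr(PW')$ gives
\[
(u_j^Tg_a)^2\le g_a^TPg_a\le g_a^TP'g_a.
\]
We may therefore raise $\omega_a$ to $s$, keeping the same notation. It suffices to find a constant $\theta>0$ such that
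\begin{equation}\label{goal}
\E\exp\{\theta(u_m^Tf_a)^2\}\le C\qquad(m=1,\ldots,n),
\end{equation}
since each of the $j$ terms of $g_a^TP'g_a$ then has $L^{q/2}$ norm at most $Cq$.

\medskip\noindent Step 2. We integrate by parts. Define
\[
\tau_l(t)=(1/\omega_l-1/t)^{-1},\qquad\tau_l=\tau_l(s)\quad(l\ne a),\qquad\Gamma=\|f_a\|^2+\sum_{l\ne a}\tau_l,
\]
and note that $|\tau_l|\le C$. Fix $m$, and write $\mu=\mu_m$, $x_l=u_m^Tf_l$, $x=x_a$ and $\varphi(x)=xe^{\theta x^2}$, where $0<\theta\le1/(8s)$. All expectations below are finite because $x^2\le\|f_a\|^2$.

For $l\ne a$, the rotation $(f_a,f_l)\mapsto(f_a\cos t+f_l\sin t,\ f_l\cos t-f_a\sin t)$ preserves Lebesgue measure and $W$, and hence $\mu$ and $u_m$. At $t=0$, the derivatives of $x$, $x_l$ and the log density of $(f_1,\ldots,f_p)$ are $x_l$, $-x$ and $f_l^Tf_a/\tau_l$. The derivative of the product of the density and $x_l\varphi(x)/(\mu+p)$ integrates to zero, so
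\[
\E\,\frac{\tau_lx_l^2\varphi'(x)-\tau_lx\varphi(x)+\varphi(x)\,x_lf_l^Tf_a}{\mu+p}=0.
\]
The equation $Wu_m=\mu u_m$ gives $\sum_{l\ne a}x_lf_l^Tf_a=x(\mu-\|f_a\|^2)$ and $\sum_lx_l^2=\mu$. Summing over $l\neq a$ therefore yields
\begin{equation}\label{parts}
\bigg|\E\bigg(\frac{\Gamma-\mu}{\mu+p}\,x^2e^{\theta x^2}\bigg)\bigg|
=\bigg|\E\bigg\{\frac{\sum_{l\ne a}\tau_lx_l^2}{\mu+p}\,\varphi'(x)\bigg\}\bigg|
\le C_1\E\{(1+2\theta x^2)e^{\theta x^2}\},
\end{equation}
where the constant $C_1$ does not depend on $\theta$.

\medskip\noindent Step 3. We show that $\Gamma$ is far from every eigenvalue of $W$. Let $\phi(t)=nt+\sum_{l>r,\,l\ne a}\tau_l(t)$. On $[s,s']$ we have $\phi\le Cp$ and, by the choice of $s'$,
\[
\phi'(t)=n-\sum_{l>r,\,l\ne a}\frac{\omega_l^2}{(t-\omega_l)^2}\le n-\frac{(p-r-1)D_1^2}{(s'-D_1)^2}\le-cp.
\]
Thus $\phi(s)-\phi(s')\ge3c_0p$ for a constant $c_0>0$.

Let $F=(f_{r+1},\ldots,f_p)$, so that $\mu_{r+1}\le\|F\|^2$. Apply (d) with $K=\{v:\sum_{l>r}v_l^2/\omega_l=1\}$. Since $1/s'+1/\tau_l(s')=1/\omega_l$, the Cauchy--Schwarz inequality gives
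\[
(\|g\|\|v\|+h^Tv)^2\le s'\|g\|^2+\sum_{l>r}\tau_l(s')h_l^2\qquad(v\in K).
\]
Hence $(\E\|F\|)^2\le\phi(s')+C$. Also $\Gamma=\phi(s)+\|f_a\|^2-ns+O(1)$, and $W-pv_0\sum_{l\le r}g_lg_l^T$ is positive semidefinite. By (b) and (c), outside an event of probability at most $Ce^{-cn}$,
\[
\mu_{r+1}\le\phi(s')+c_0p,\qquad|\Gamma-\phi(s)|\le c_0p,\qquad\mu_r\ge npv_0/2.
\]
Put $H=(\Gamma-\mu)/(\mu+p)$ if $m>r$, and $H=(\mu-\Gamma)/(\mu+p)$ if $m\le r$. In both cases $\pr(H<c_1)\le Ce^{-cn}$ for a constant $c_1>0$.

\medskip\noindent Step 4. We always have $|H|\le C(1+\|f_a\|^2)$, and $\|f_a\|^2/s$ is $\chi^2_n$. By the Cauchy--Schwarz inequality,
\[
\E\{(c_1-H)_+x^2e^{\theta x^2}\}\le Ce^{-cn}\big[\E\{(1+\|f_a\|^2)^4e^{2\theta\|f_a\|^2}\}\big]^{1/2}\le Cn^2e^{(C\theta-c)n},
\]
with $c$ and $C$ independent of $\theta$. Fix $\theta\le c_1/(4C_1)$ so small that this bound tends to zero. Adding it to \eqref{parts} gives
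\[
\E\{(c_1x^2/2-C_1)e^{\theta x^2}\}\le1.
\]
The function $(c_1x^2/2-C_1-1)e^{\theta x^2}$ is bounded below on the real line, so \eqref{goal} follows.\qed

\section{Theoretical properties of $\hat\Lambda$ and $\hat\Sigma$}

\subsection{Proof of Theorem \ref{printed}}

Every loading satisfies $\lambda_{dj}^2\le\Omega_{dd}\le D_0$. Using $n\le p$, A.4 and A.3 in turn,
\[
6C_0(p\log p)^{1/2}\le6C_0\,p(\log p/n)^{1/2}\le pv_0\le b_1\le\sum_{d,j}\lambda_{dj}^2\le D_0|\Mcal^*|.
\]
The left side diverges, whereas A.6 makes the right side constant.\qed

\subsection{Proof of Theorem \ref{main}}

Step 1. We prove consistency. Let $q=2+\log|\Dcal|$, so that $q=o(\delta)$. Lemma~\ref{lead} for $j\le r$, and Lemma~\ref{surplus} with \eqref{max} for $j>r$, give
\[
\zeta:=\max_{d\in\Dcal,\,j\le k}\frac{n(\lambda^0_{dj}-\lambda_{dj})^2}{\delta^j}
=O_P\bigg(\frac q\delta+\sum_{j\ge2}\frac{q^2j}{\delta^j}\bigg)=o_P(1).
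\]
By \eqref{soft}, $|\hat\lambda_{dj}-\lambda^0_{dj}|=\min(|\lambda^0_{dj}|,t_{dj})$, so
\begin{equation}\label{shrink}
(\hat\lambda_{dj}-\lambda^0_{dj})^2\le|\lambda^0_{dj}|\,t_{dj}\le S_{dd}(\delta^j+1)/n.
\end{equation}
By B.1 and \eqref{max}, $\max_{d\le p}|S_{dd}-\Omega_{dd}|=o_P(1)$. Since $\sum_{j\le k}\delta^j\le2\delta^k=o(n^{1/2})$, it follows that
\begin{equation}\label{small}
\max_{d\in\Dcal}\big(\|\lambda_d^0-\lambda_d\|^2+\|\hat\lambda_d-\lambda_d^0\|^2\big)=o_P(n^{-1/2}).
\end{equation}
Together with \eqref{sig}, this shows that $\hat\lambda_d$, $\sigma_d^{2,0}$ and $\hat\sigma_d^2$ are consistent uniformly over $\Dcal$.

\medskip\noindent Step 2. We identify the zeros. Put $x_{dj}=n^{1/2}|\lambda^0_{dj}|$ and $\kappa=(np)^{1/2}\rho=O(1)$. By \eqref{soft},
\begin{equation}\label{zero}
\hat\lambda_{dj}=0\quad\text{if and only if}\quad\frac{x_{dj}(x_{dj}+\kappa)}{\delta^j+1}\le\sigma_d^{2,0}.
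\end{equation}
Let $d\in\Dcal$. If $\lambda_{dj}=0$, the ratio is at most $\zeta+\kappa\zeta^{1/2}=o_P(1)$. If $\lambda_{dj}\ne0$, then $x_{dj}\delta^{-j/2}\ge n^{1/4}\delta^{-k/2}-\zeta^{1/2}$, so the ratio diverges in probability. Both bounds are uniform in $(d,j)$. With probability tending to $1$, $\sigma_d^{2,0}\in[D_1/2,2D_2]$ for all $d\in\Dcal$. This proves part~1.

\medskip\noindent Step 3. We find the limit laws, taking $\Dcal$ to be the finitely many rows involved. For $(d,j)\in\Acal$, $\lambda^0_{dj}$ has a nonzero limit, so $t_{dj}=O_P(\delta^j/n)=o_P(n^{-1/2})$. Hence $\hat\lambda_{dj}$ satisfies \eqref{expand} with remainder $o_P(n^{-1/2})$. The coefficients $a_{lj}$ converge, and $T$ and the $Q_{dj}$ are averages of centered, independent and identically distributed variables. The central limit theorem gives a normal limit. The variables $n^{1/2}Q_{dj}$ have variances $\sigma_d^2\ge D_1$ and are uncorrelated with each other and with $T$, so $C_*-D_1I$ is positive semidefinite.

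Finally, $T$ is symmetric and $a_{lj}+a_{jl}=1$. Regarding $\lambda_d$ as a vector in $\mathbb{R}^r$, \eqref{expand} and \eqref{model} give
\[
\sum_{j\le r}(\lambda^0_{dj})^2\doteq\|\lambda_d\|^2+\lambda_d^TT\lambda_d+2\sum_{j\le r}\lambda_{dj}Q_{dj}=S_{dd}-\|e_d\|^2/n.
\]
By \eqref{sig} and \eqref{small}, $\hat\sigma_d^2=\|e_d\|^2/n+o_P(n^{-1/2})$, and the central limit theorem applies again.\qed

\subsection{Proof of Theorem \ref{sharp}}

For part~1, take $\lambda_{11}=0$, $\sigma_1^2=s$, and $\lambda_{d1}=\sigma_d^2=1$ for $d\ge2$, with any $\delta$ and $\rho$ satisfying A.5. Then $\Omega$ has eigenvalues $p,s,1,\ldots,1$, and
\[
W=YY^T=pgg^T+B,\qquad B=y_1y_1^T+GG^T,
\]
where $g$ and the $n\times(p-2)$ matrix $G$ are standard Gaussian and $g$, $G$, $y_1$ are independent.

We use Theorems 1.2 and 1.3 of \citet{BS}. For Gaussian samples with $p/n\to\gamma\ge1$, the largest sample eigenvalue tends to $\beta_0=(1+\gamma^{1/2})^2$ if the covariance is the identity. It tends to $\beta=s+\gamma s/(s-1)>\beta_0$ if the covariance is $\mathrm{diag}(s,1,\ldots,1)$ with $s>1+\gamma^{1/2}$.

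Let $v$ maximize $v^TBv$ among unit vectors orthogonal to $g$. Conditioning on $g$ shows that $v^TBv/n\to\beta$ in probability. The compression of $W$ to the span of $g$ and $v$ has one diagonal entry of order $n^2$, the other equal to $v^TBv$, and off-diagonal entries $O_P(n)$. Its smaller eigenvalue bounds $\mu_2$ from below, so $\mu_2\ge n\beta+o_P(n)$.

The equation $Wu_2=\mu_2u_2$ gives $p\|g\||g^Tu_2|\le\mu_2+\|B\|\le2\|B\|=O_P(n)$, so $p(g^Tu_2)^2=O_P(1)$. Therefore
\[
n(\lambda^0_{12})^2=\mu_2-p(g^Tu_2)^2-\|G^Tu_2\|^2\ge n(\beta-\beta_0)+o_P(n).
\]
By \eqref{shrink}, $\hat\lambda_{12}^2\ge\beta-\beta_0+o_P(1)$, whereas $\lambda_{12}=0$.

For part~2, take $\lambda_{d1}=1\{d\text{ even}\}$, $\Sigma=I_p$ and $\rho=(np)^{-1/2}$. By \eqref{expand}, any fixed number of the variables $n^{1/2}\lambda^0_{d1}$ with $d$ odd are asymptotically independent $N(0,1)$. Thus $X_n=\max_{d\text{ odd}}n(\lambda^0_{d1})^2$ diverges in probability. Choose a deterministic $\delta=o(n^{1/2})$ tending to infinity so slowly that $X_n/\delta$ still diverges in probability. Since $\max_d\sigma_d^{2,0}\le\max_dS_{dd}=O_P(1)$, \eqref{zero} shows that, with probability tending to $1$, $\hat\lambda_{d1}\ne0$ for some odd $d$.\qed

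\end{document}
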